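\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\med}{\mathrm{med}}

\title{Smoothing Without Sampling:\\ Lipschitz Networks Match the Gaussian Robustness Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that randomized smoothing can be compiled into a neural network in which every layer is 1-Lipschitz, without losing even a constant factor in the certified radius.
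The base classifier may be any circuit, and the compiled network has quasi-polynomial size for all radii that smoothing can certify with polynomially many samples.
The proof has two parts.
First, we show that a small nonnegative factorization of the slack in the Lipschitz inequality yields a small Lipschitz network.
Second, we construct such a factorization for the probit of every Gaussian-smoothed circuit.
As a result, the certificate of Gaussian smoothing can be recovered at every input, up to a small additive error, from a single deterministic forward pass.
\end{abstract}

\section{Introduction}
A classifier is certifiably robust if its predictions come with a proof that small perturbations of the input cannot change them.
Two approaches to $L^2$ certification scale to large models.
\emph{Randomized smoothing}~\citep{cohen} averages an arbitrary base classifier over Gaussian noise.
If a class is predicted with probability $p_\sigma(x)>1/2$ under noise of standard deviation $\sigma$, the prediction is robust within radius $\sigma\Phi^{-1}(p_\sigma(x))$, where $\Phi$ is the standard normal distribution function.
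This radius must be estimated by sampling, so the certificate is expensive and can fail.
\emph{Lipschitz networks}~\citep{cisse,anil} instead constrain every layer to be 1-Lipschitz, and their output is itself a certified radius.
The constraint, however, rules out most ways of computing a function.
This raises the question of whether smoothing is inherently more expressive: are there smoothed classifiers whose certificates only an exponentially large Lipschitz network can match?

We answer this question in the negative for all radii that smoothing certifies in polynomial time.
For any base classifier of size $S$ on $d$ inputs, we construct a Lipschitz network $h$ such that
\begin{equation}\label{eqn:intro}
\bigl|h(x)-\sigma\,\clip_R\bigl(\Phi^{-1}(p_\sigma(x))\bigr)\bigr|\le\epsilon\sigma
\qquad\text{for all }x\in[0,1]^d,
\end{equation}
where $\clip_R$ is the projection onto $[-R,R]$.
The logarithm of the size of $h$ is polynomial in $R/\epsilon$ and $\log(Sd(2+1/\sigma))$.
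Monte Carlo certification with $n$ samples never returns a radius above $\sigma\sqrt{2\ln n}$, so quasi-polynomial size suffices to match it with polylogarithmically small $\epsilon$.
We make no assumption about the depth, weights, or continuity of the base classifier.
In particular, averaging noisy copies of it would not work, because the layerwise bound of the average is no better than that of one copy.

In Section~\ref{sec:slack}, we reduce the design of a Lipschitz network for a function $f$ to a question about the \emph{slack} $\|x-y\|^2-(f(x)-f(y))^2$.
It is enough to write the slack, plus a small constant, as a short sum of nonnegative products $u(x)v(y)$.
Section~\ref{sec:fingerprints} shows how such sums can account for an arbitrary computation, and Section~\ref{sec:sparse} shows how they can account for the overlap of two high-dimensional Gaussians.
We combine the two in Section~\ref{sec:gaussian} to prove \eqref{eqn:intro}.
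To obtain the exact constant, we represent one narrow Gaussian as the mean of many wide ones.
Section~\ref{sec:consequences} gives the consequences for certification and states the limits of the result.

\section{Related Work}
\citet{huster} showed that layerwise constraints can prevent a network from representing simple Lipschitz functions, and they posed the problem of finding Lipschitz certificates without this shortcoming.
\citet{anil} introduced the MaxMin activation and proved universal approximation under $\infty$-norm constraints, and \citet{goujon} recently proved universality under spectral norm constraints.
However, a size bound that covers all Lipschitz functions is necessarily exponential in the dimension, and \citet{leino} argues that tight certification places heavy demands on capacity.
We are not aware of any earlier subexponential bound for smoothed circuits.
\citet{brau} survey Lipschitz networks and compare them with smoothing.

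Others make smoothing deterministic without imposing layerwise constraints.
\citet{levine} do so for the $L^1$ norm by coupling the noise in all coordinates through one random shift, a device that we use in Section~\ref{sec:sparse}.
For the $L^2$ norm, the method of \citet{kao} takes time exponential in the dimension that is smoothed.
By contrast, we recover the Gaussian $L^2$ certificate itself, from a model whose Lipschitz constant can be checked by inspecting its weight matrices.

Our proof adapts ideas from several other areas.
Nonnegative factorizations of slack go back to \citet{yannakakis}.
The closest result of this kind is due to \citet{hrubes}, who showed that a small circuit gives a small factorization of the Hamming distance, minus a sufficiently small constant, between accepted and rejected inputs.
For certification that constant plays the role of the squared margin, so we need it to be as large as possible.
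Our network resembles an unrolled Lipschitz equilibrium network~\citep{revay}, and we unroll it with the catalyst technique that \citet{belovsyolcu} and \citet{belovs} developed for quantum algorithms.
We compare computations through random low-degree fingerprints, as \citet{feige} do in refereed games.
Finally, our sparse noise is a form of divide-and-conquer resampling~\citep{lindsten}, with a sine window of the kind used by \citet{kindler} for rounding.

\section{Background}
We now define the two kinds of models that we compare, along with the notation used in the proofs.
All vector norms are Euclidean.

\begin{definition}[Lipschitz network]
A \emph{Lipschitz network} is a composition of layers, each of which either is an affine map whose matrix has spectral norm at most 1, or replaces some coordinates by their absolute values.
Its \emph{size} is the sum of the widths of its layers.
\end{definition}

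In coordinates rotated by $45^\circ$, the MaxMin activation is the map $(a,b)\mapsto(a,|b|)$.
After padding with zeros, a Lipschitz network is therefore a spectrally constrained MaxMin network of comparable size.

\begin{definition}[Base model and smoothing]
A function $g:\R^d\to\{0,1\}$ is a \emph{base model of size $S$} if it is computed by a Boolean circuit of fan-in two with at most $S$ inputs and gates, where each input bit is a measurable function of one coordinate.
Its \emph{smoothing} is $p_\sigma(x)=\E\,g(x+\sigma G)$, where $G\sim\mathcal N(0,I)$.
\end{definition}

This covers every neural network that is evaluated in finite precision.
We use two known facts about Gaussian noise.
The first is due to \citet[Lemma 2]{salman}, and the second is the concentration form of the Gaussian isoperimetric inequality~\citep{borell}.

\begin{lemma}\label{lem:known}
\emph{(1)} Unless $g$ is constant almost everywhere, $\sigma\Phi^{-1}(p_\sigma)$ is finite and 1-Lipschitz.
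\emph{(2)} If $F$ is 1-Lipschitz, $Y\sim\mathcal N(x,tI)$, and $b$ is a median of $F(Y)$, then $\Pr[F(Y)\ge b+u]$ and $\Pr[F(Y)\le b-u]$ are each at most $\Phi(-u/\sqrt t)$ for all $u>0$.
\end{lemma}

Let $X$ be a finite set.
A \emph{kernel} is a real function of $(x,y)\in X\times X$.
Kernels are multiplied pointwise, and a number denotes a constant kernel.
For any function $a$ on $X$, we write $\delta_a(x,y)=\one[a(x)\ne a(y)]$.

\begin{definition}[Factored inequality]
We write $A\preceq_N B$, and say that $A\preceq B$ holds with \emph{rank} $N$, if
\[
B(x,y)-A(x,y)=\textstyle\sum_{r=1}^N u_r(x)v_r(y)
\]
for some nonnegative functions $u_r,v_r$.
\end{definition}

Factored inequalities can be added and chained, which adds their ranks.
They can be multiplied by a kernel $M\succeq_N0$, which multiplies the rank by $N$.
The definition also applies on a rectangle $X_1\times X_2$, and inequalities on rectangles that partition $X\times X$ combine with their ranks added.
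A nonnegative kernel that depends only on $x$, or only on $y$, has rank one.
Lastly, if $M\ge0$ pointwise and $M$ depends on $x$ only through a quantity $a(x)$ with at most $V$ values, then $M\succeq_V0$, with the factors $\one[a(x)=c]$ on the $x$ side.
We call this last rule a \emph{lookup} on $a$.

\section{Slack Factorization}\label{sec:slack}
A function is 1-Lipschitz when its slack is nonnegative.
Theorem~\ref{thm:slack} shows that if this inequality is factored, then a small Lipschitz network approximates the function.
We do not need to know how to compute the factors.

\begin{theorem}\label{thm:slack}
Let $X\subset\R^d$ be a finite set of diameter at most $D$, let $f:X\to\R$, and let $\eta>0$.
If
\[
(f(x)-f(y))^2\preceq_N\|x-y\|^2+\eta^2,
\]
then there is a Lipschitz network $h$ of size $\mathrm{poly}(N,d,1+D/\eta)$ with $|h-f|\le\eta$ on $X$.
\end{theorem}

\begin{proof}
Write $M(x,y)=\|x-y\|^2+\eta^2-(f(x)-f(y))^2=\langle u(x),v(y)\rangle$, where $u,v:X\to\R^N_{\ge0}$.
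After rescaling each term so that $\max u_r=\max v_r$, all entries of $u$ and $v$ are at most $\sqrt{D^2+\eta^2}$.
Define
\[
a=(u+v)/\sqrt8,\qquad b=(u-v)/\sqrt8,\qquad c_r=\sqrt{u_rv_r/2}.
\]
Then $a_r=\sqrt{b_r^2+c_r^2}$, $\|c(x)\|^2=M(x,x)/2=\eta^2/2$, and $\|a(x)\|^2\le N(D^2+\eta^2)/2$.
Moreover,
\begin{align*}
\|a(x)-a(y)\|^2-\|b(x)-b(y)\|^2
&=\tfrac12\bigl(M(x,x)+M(y,y)-M(x,y)-M(y,x)\bigr)\\
&=(f(x)-f(y))^2-\|x-y\|^2.
\end{align*}
Thus $(x,a(x))\mapsto(f(x),b(x))$ preserves distances, and it extends to an isometry between affine hulls.
Composing with the orthogonal projection onto the first hull gives a matrix $U$ of norm at most 1 and a vector $e$ such that $U(x,a(x))+e=(f(x),b(x))$ for all $x\in X$.

Let $T=\lceil N(1+D^2/\eta^2)\rceil$.
The network $h$ first maps $x$ isometrically to $T$ copies of $x/\sqrt T$ and a register $\rho=0\in\R^N$.
In round $j=1,\dots,T$, it applies $U(\cdot)+e/\sqrt T$ to the $j$-th copy and the register.
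This produces a scalar $o_j$ and a new register, whose entries are then replaced by their absolute values.
All other coordinates pass through unchanged.
The output is $\sum_j o_j/\sqrt T$.
This is a Lipschitz network of size $O(T(Td+N))$.

To bound the error, we give the network extra inputs $\rho_0,c^1,\dots,c^T\in\R^N$.
The register starts at $\rho_0$, and in round $j$ we replace $|\rho_r|$ by $\sqrt{\rho_r^2+(c^j_r)^2}$.
Every step remains 1-Lipschitz, so the output is jointly 1-Lipschitz in all of the inputs.
When the extra inputs are zero, the output is $h(x)$.
When $\rho_0=a(x)/\sqrt T$ and every $c^j=c(x)/\sqrt T$, each round produces $o_j=f(x)/\sqrt T$ and restores the register, so the output is $f(x)$.
Therefore,
\[
(h(x)-f(x))^2\le\|a(x)\|^2/T+\|c(x)\|^2\le\eta^2.\qedhere
\]
\end{proof}

\section{Fingerprints}\label{sec:fingerprints}
The analysis of smoothing uses only one fact about the base model, which is that equal inputs give equal outputs.
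We cannot use this fact directly, because the kernel that tests two long strings for equality has exponential rank.
In this section, we show that equality of short fingerprints can take its place.

\begin{definition}[Fingerprint]
Let $\F$ be a field with $q$ elements, and let $\tau=(\tau_1,\tau_2,\dots)$ have entries in $\F$.
The \emph{fingerprint} of a string of length one is its only entry.
For strings $W,W'$ of length $2^{j-1}$, the fingerprint of their concatenation is $\fp_\tau(WW')=\fp_\tau(W)+\tau_j\fp_\tau(W')$.
For $W:X\to\F^{2^n}$, we define
\[
\Eq_W(x,y)=\Pr\nolimits_{\tau\in\F^n}\bigl[\fp_\tau(W(x))=\fp_\tau(W(y))\bigr].
\]
\end{definition}

\begin{lemma}\label{lem:fp}
Let $W:X\to\F^{2^n}$ with $n\ge1$.
The following hold with rank $q^{O(n)}$:
\[
0\preceq\Eq_W\preceq1,\qquad
1-\Eq_W\preceq\textstyle\sum_i\delta_{W_i},\qquad
\Eq_W\,\delta_{W_i}\preceq n/q\quad\text{for every }i.
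\]
\end{lemma}

\begin{proof}
The first claim is a lookup on the fingerprint for each $\tau$.
For the others, arrange the partial fingerprints in a binary tree.
For fixed $\tau$, a lookup on the two children of a node gives $\delta_{\text{node}}\preceq\delta_{\text{left}}+\delta_{\text{right}}$.
Summing over the nodes and averaging over $\tau$ proves the second claim.

For the third, let $a_0=W_i,a_1,\dots,a_n$ be the fingerprints on the path from leaf $i$ to the root.
For fixed $\tau$, a lookup on these values gives
\[
\delta_{a_0}(1-\delta_{a_n})\preceq\textstyle\sum_{j=1}^n\delta_{a_{j-1}}(1-\delta_{a_j}).
\]
Now fix $\tau_1,\dots,\tau_{j-1}$.
If $a_{j-1}(x)\ne a_{j-1}(y)$, then $a_j(x)-a_j(y)$ is a nonzero affine function of $\tau_j$.
Hence $\E_{\tau_j}\delta_{a_{j-1}}(1-\delta_{a_j})\preceq1/q$, by a lookup on the two children of $a_j$.
Averaging over $\tau$ completes the proof.
\end{proof}

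A \emph{program of length $P$} is a sequence of $P$ wires with values in $\F$.
It begins with the inputs, each later wire is an arbitrary function of at most two earlier wires, and the last wire is the output.

\begin{theorem}\label{thm:program}
Let $d\ge2$ be a power of two, and let $z^1,\dots,z^K:X\to\F^d$.
Let $o(x)$ be the output of a program of length $P$ on the input $z^1(x),\dots,z^K(x)$, and let $n=\lceil\log_2P\rceil$.
Then, with rank $q^{O(Kn)}$,
\[
\delta_o\textstyle\prod_{k=1}^K\Eq_{z^k}\preceq2Pn/q.
\]
\end{theorem}

\begin{proof}
Let $W_1,\dots,W_P$ be the wires, and let $W^{(j)}$ be the string $W_1\cdots W_j$ padded with zeros to length $2^n$.
Write $E_j=\Eq_{W^{(j)}}$ and $I=Kd$.
Suppose that $j\ge I$ and that $W_{j+1}$ is computed from $W_a$ and $W_b$.
Fingerprints are linear, so for fixed $\tau$ the triple $(\fp_\tau(W^{(j)}),W_a,W_b)$ determines $\fp_\tau(W^{(j+1)})$.
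A lookup on this triple, followed by averaging over $\tau$ and applying Lemma~\ref{lem:fp}, gives
\[
E_j\preceq E_{j+1}+E_j(\delta_{W_a}+\delta_{W_b})\preceq E_{j+1}+2n/q.
\]
We sum over $j$, multiply by $\delta_o$, and use $E_P\delta_o\preceq n/q$ to obtain $E_I\delta_o\preceq(2(P-I)+1)n/q$.

Let $Q=\prod_k\Eq_{z^k}$.
Each factor lies between 0 and 1 in the order $\preceq$, so $0\preceq Q\preceq\Eq_{z^k}\preceq1$ for every $k$.
By Lemma~\ref{lem:fp},
\[
Q(1-E_I)\preceq\textstyle\sum_{i\le I}Q\,\delta_{W_i}\preceq In/q.
\]
Therefore $Q\delta_o\preceq E_I\delta_o+Q(1-E_I)\preceq2Pn/q$.
\end{proof}

\section{Sparse Noise}\label{sec:sparse}
The integral of the geometric mean of the densities of $\mathcal N(x,\Gamma I)$ and $\mathcal N(y,\Gamma I)$ is $\exp(-\|x-y\|^2/(8\Gamma))$, which is at least $1-\|x-y\|^2/(8\Gamma)$.
We now prove a factored version of this inequality, in which each Gaussian is replaced by a short weighted list of points.

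All parameters in this section are governed by one integer $L$, which we assume exceeds a large absolute constant.
We require
\begin{equation}\label{eqn:params}
d=2^m,\qquad 1\le m\le\sqrt L/8,\qquad 1\le\Gamma\le L,\qquad 1\le K\le L,\qquad 0<B\le2^{L/3}.
\end{equation}
Let $\G=2^{-L}\mathbb Z\cap[-2^L,2^L)$ and $X=(\G\cap[0,B])^d$.
We set $q=2^{L^4}$ and identify $\G$ with a subset of $\F$.
For $z\in\G^d$, let $\nu_x(z)$ be the probability that a sample from $\mathcal N(x,\Gamma I)$ becomes $z$ when its coordinates are rounded down to multiples of $2^{-L}$.
The total mass of $\nu_x$ is at most 1.

From now on, $\preceq$ without a subscript means that the rank is at most $2^{\mathrm{poly}(L)}$.
This property is preserved under sums of $2^{\mathrm{poly}(L)}$ terms and products of $\mathrm{poly}(L)$ factors, and we nest these operations only a constant number of times.

\begin{definition}[List]
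A \emph{list} assigns to each slot $s$ and each $x\in X$ a weight $w_s(x)\ge0$ and a label $z_s(x)\in\G^d$, with $\sum_sw_s(x)\le1$.
Its \emph{measure} $P_x$ and its \emph{overlap} $Z$ are
\[
P_x(z)=\sum_{s:\,z_s(x)=z}w_s(x),\qquad Z(x,y)=\sum_s\sqrt{w_s(x)w_s(y)}\;\Eq_{z_s}(x,y).
\]
\end{definition}

We write $P_x^K$ and $\nu_x^K$ for the $K$-fold product measures.

\begin{theorem}\label{thm:list}
Let $\theta$ be a function on $(\G^d)^K$ with at most $L$ values.
There is a list with at most $2^{L^2}$ slots, in which each $w_s$ takes at most $2^{3L}+1$ values, such that $0\preceq Z\preceq1$,
\begin{equation}\label{eqn:overlap}
1-Z\preceq(1+L^{-1/2})\frac{\|x-y\|^2}{8\Gamma}+2^{-L/4},
\end{equation}
and, for all $x\in X$ and all values $c$,
\begin{equation}\label{eqn:dominate}
P_x^K[\theta=c]\le\nu_x^K[\theta=c]+2^{-L}.
\end{equation}
\end{theorem}

We build the list by repeatedly merging the lists of two blocks of coordinates.
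Each merge squares the number of slots, so we first need a way to discard most of them while nearly preserving the overlap.

\subsection{Thinning}
For a weight function $w$ and a function $c:X\to\F$, define the kernel
\[
H(w,c)=\tfrac12w(x)+\tfrac12w(y)-\sqrt{w(x)w(y)}\,\one[c(x)=c(y)].
\]
It equals half the squared distance between $\sqrt{w(x)}\,e_{c(x)}$ and $\sqrt{w(y)}\,e_{c(y)}$, where the $e_c$ are orthonormal vectors.

Let $\chi(s)=\sqrt{2/L}\,|\sin(\pi s/L)|$ for $s\in[L,2L]$, and let $\chi(s)=0$ elsewhere.
For an integer $\ell\ge1$ and $0<w\le2^{-2L}$, define
\[
\Theta_\ell(w)=2^\ell w\,\chi\bigl(\log_2(1/w)-\ell\bigr)^2,
\]
and set $\Theta_\ell(0)=0$.

\begin{lemma}\label{lem:thin}
Let $\ell\ge1$ be drawn with probability $2^{-\ell}$.
For $0\le w\le2^{-2L}$,
\[
\E\,\Theta_\ell(w)=w,\qquad\Theta_\ell(w)\le2^{-L},\qquad\Pr[\Theta_\ell(w)>0]\le2^{2L+1}w.
\]
Moreover, $\E\,H(\Theta_\ell(w),c)\le(1+1/L)H(w,c)$ pointwise for every $w:X\to[0,2^{-2L}]$ and every $c$.
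\end{lemma}

\begin{proof}
For $s\ge2L$, consider the vector $\chi_s=(\chi(s-\ell))_{\ell\ge1}$.
The sums of $\sin^2$ and $\cos^2$ over $L$ equally spaced points of a period are both $L/2$.
Hence $\|\chi_s\|=1$, and the curve $s\mapsto\chi_s$ has speed $\pi/L$ almost everywhere.
The first claim follows from $\|\chi_s\|=1$.
The next two hold because $\Theta_\ell(w)>0$ requires $2^{-2L}<2^\ell w<2^{-L}$.

The last claim is immediate if $c(x)\ne c(y)$ or if either weight is zero, since then $\E\,H(\Theta_\ell(w),c)=H(w,c)$.
Otherwise, write $w(x)=a^2=2^{-s}$ and $w(y)=b^2=2^{-s'}$, so that $H(w,c)=(a-b)^2/2$.
The increase is
\[
ab\bigl(1-\langle\chi_s,\chi_{s'}\rangle\bigr)
\le ab\,\frac{\pi^2(s-s')^2}{2L^2}
=\frac{2\pi^2}{L^2\ln^22}\,ab\ln^2(a/b)
\le\frac{83}{L^2}\cdot\frac{(a-b)^2}{2}.
\]
The last step uses $\sqrt{ab}\,|\ln(a/b)|\le|a-b|$.
The claim follows because $L\ge83$.
\end{proof}

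We will also decrease weights in order to round and normalize them.
For a function $\phi$ on $X$, write $\overline\phi(x,y)=\phi(x)+\phi(y)$.
If $0\le w^\circ\le\hat w$, then pointwise
\begin{equation}\label{eqn:perturb}
H(w^\circ,c)\le(1+1/L)\,H(\hat w,c)+(1+L)\,\overline{\hat w-w^\circ}.
\end{equation}
This follows from $\|u+v\|^2\le(1+1/L)\|u\|^2+(1+L)\|v\|^2$ and $(\sqrt{\hat w}-\sqrt{w^\circ})^2\le\hat w-w^\circ$.

\subsection{Merging}
The construction uses two sources of randomness.
Averaging exactly over a few short shifts gives the factored inequality.
A long random table makes the list resemble a Gaussian.
The properties that we need from the table concern one input at a time, so we can replace it by a modest number of samples.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $V=2^{3L}$ and $\omega=2^{-L/3}$, and arrange the coordinates as the leaves of a complete binary tree.
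Each node $v$ holds a list with $V$ slots, whose labels cover the coordinates below $v$.
Its weights are multiples of $1/V$ and are at most $2^{-L}$.
Empty slots have weight zero and an arbitrary label.
The table $\xi$ contains, for each internal node $v$ and each pair of slots $p$, a string $\xi_{v,p}\in\{0,1\}^{6L}$ and a destination slot, all independent and uniform.
The shifts $\alpha=(\alpha_1,\dots,\alpha_m)$ are independent and uniform in $\{0,1\}^{6L}$.

Leaf $i$ has one slot for each $z\in\G$.
Its provisional weight $\hat w$ is the probability that $\mathcal N(x_i,\Gamma)$ rounds down to $z$.
Its final weight $w^\circ$ is $\hat w$ rounded down to a multiple of $1/V$.
An internal node $v$ of height $j$ is built in three steps.
\begin{enumerate}
\item For each pair $p$ consisting of one slot from each child, let $w_p$ be the product of the two weights, and let $z_p$ be the concatenation of the two labels.
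\item Let $\ell$ be the position of the first 1 in $\xi_{v,p}\oplus\alpha_j$, and set $\hat w_p=\Theta_\ell(w_p)$. If there is no 1, set $\hat w_p=0$.
\item Set $w_p^\circ=0$ if $\sum_{p'}\hat w_{p'}>1+\omega$, or if another pair with positive provisional weight has the same destination. Otherwise, let $w^\circ_p$ be $\hat w_p/(1+\omega)$ rounded down to a multiple of $1/V$. Place each $(w^\circ_p,z_p)$ with $w^\circ_p>0$ in its destination.
\end{enumerate}
A nonzero $w_p$ lies in $[2^{-6L},2^{-2L}]$, so $\Theta_\ell(w_p)=0$ whenever $\ell>6L$.
Thus Lemma~\ref{lem:thin} applies exactly to step 2, whether we average over $\xi_{v,p}$ or over $\alpha_j$.

We first bound the mass that is lost.
Let $\lambda_v(x)$ be the total provisional weight at $v$ minus the total final weight, and let $\mu_v(x)$ be 1 minus the total final weight.
Both are nonnegative.
At a leaf, both are at most $3\cdot2^{-L}\le4\omega$, because rounding loses at most $|\G|/V=2^{1-L}$ and the Gaussian mass outside $[-2^L,2^L)$ is at most $(B^2+\Gamma)2^{-2L}$.

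At an internal node, fix $x$, $\alpha$, and the lists of the children, and take expectations over the entries of $\xi$ at $v$.
By Lemma~\ref{lem:thin}, the expected number of positive provisional weights is at most $2^{2L+1}$.
Collisions and rounding therefore each lose at most $2^{2L+1}/V=2^{1-L}$ in expectation.
Division by $1+\omega$ loses at most $\omega$.
The total $T=\sum_p\hat w_p$ has mean at most 1 and variance at most $2^{-L}$, so
\[
\E\bigl[T\,\one[T>1+\omega]\bigr]\le2^{-L}(\omega^{-2}+\omega^{-1})\le2\omega.
\]
Altogether, $\E_\xi\lambda_v\le4\omega$.
If $v'$ and $v''$ are the children of $v$, it follows that $\E_\xi\mu_v\le\E_\xi\mu_{v'}+\E_\xi\mu_{v''}+4\omega$, and hence $\E_\xi\mu_v\le8d\omega$.
The function $\psi_\xi=(1+L)\,\E_\alpha\sum_v(\lambda_v+\mu_v)$ thus satisfies
\begin{equation}\label{eqn:psi}
\E_\xi\psi_\xi(x)\le24(1+L)d^2\omega\le2^{-L/4}/8,\qquad0\le\psi_\xi(x)\le2^{6L}.
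\end{equation}
In addition, step 2 is unbiased, step 3 only decreases weights, and disjoint subtrees use independent parts of $\xi$.
By induction, the expected total weight of a label $z$ at the root is at most $\nu_x(z)$.

Next, we bound the overlap for fixed $\xi$ and fixed $\tau\in\F^m$.
For a slot $s$ of $v$, let $c_s=\fp_\tau(z_s)$, and define $c_p$ likewise for a pair.
Put
\[
Z_v=\sum_s\sqrt{w_s(x)w_s(y)}\,(1-\delta_{c_s}),\qquad D_v=\sum_sH(w_s,c_s).
\]
Lookups on $(w_s,c_s)$ give $Z_v\succeq0$ and $D_v\succeq0$, so $1-Z_v=D_v+\overline{\mu_v}/2\succeq0$.
If two labels have equal fingerprints on both halves, their fingerprints are equal.
Lookups on the weights and fingerprints of the halves therefore give the first inequality in
\begin{equation}\label{eqn:step1}
\sum_pH(w_p,c_p)\preceq1-Z_{v'}Z_{v''}\preceq(1-Z_{v'})+(1-Z_{v''})
=D_{v'}+D_{v''}+\tfrac12\overline{\mu_{v'}}+\tfrac12\overline{\mu_{v''}}.
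\end{equation}
The second holds because $(1-Z_{v'})(1-Z_{v''})\succeq0$.
The pair $(w_p,c_p)$ does not depend on $\alpha_j$, so Lemma~\ref{lem:thin} and a lookup on this pair give
\begin{equation}\label{eqn:step2}
\E_{\alpha_j}H(\hat w_p,c_p)\preceq(1+1/L)\,H(w_p,c_p).
\end{equation}
In step 3, each slot receives at most one pair.
Hence $Z_v$ is the sum of $\sqrt{w^\circ_p(x)w^\circ_{p'}(y)}\,\one[c_p(x)=c_{p'}(y)]$ over all $p,p'$ with the same destination, and each of these terms is $\succeq0$.
Keeping only the terms with $p=p'$, and then applying \eqref{eqn:perturb} with a lookup on $(\hat w_p,w^\circ_p,c_p)$, we get
\begin{equation}\label{eqn:step3}
D_v\preceq\sum_pH(w^\circ_p,c_p)\preceq(1+1/L)\sum_pH(\hat w_p,c_p)+(1+L)\,\overline{\lambda_v}.
\end{equation}
At leaf $i$, the Cauchy--Schwarz inequality on each rounding interval shows that the provisional weights satisfy $\sum_sH(\hat w_s,c_s)\le1-\exp(-(x_i-y_i)^2/(8\Gamma))$.
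By \eqref{eqn:perturb} and a lookup on $x_i$,
\[
D_i\preceq(1+1/L)\frac{(x_i-y_i)^2}{8\Gamma}+(1+L)\,\overline{\lambda_i}.
\]
We average \eqref{eqn:step1}--\eqref{eqn:step3} over $\alpha$ and chain them from the root to the leaves.
This takes a nonnegative linear combination of the inequalities, so their ranks only add.
Since $\|x-y\|^2\succeq0$ by lookups on the coordinates, and $(1+1/L)^{2m+2}\le1+L^{-1/2}$, we obtain
\begin{equation}\label{eqn:root}
1-\E_\alpha Z_{\text{root}}\preceq(1+L^{-1/2})\Bigl(\frac{\|x-y\|^2}{8\Gamma}+\overline{\psi_\xi}\Bigr).
\end{equation}

Finally, draw $M=2^{20L}$ independent tables.
Our list consists of the root slots for all $M$ tables and all $2^{6Lm}$ values of $\alpha$, with weights divided by $M2^{6Lm}$.
It has at most $2^{L^2}$ slots.
Its overlap $Z$ is the average of $Z_{\text{root}}$ over the tables, $\alpha$, and $\tau$, so $0\preceq Z\preceq1$.

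Fix $x$ and $c$.
By \eqref{eqn:psi} and Hoeffding's inequality, the average of $\psi_\xi(x)$ over the tables exceeds $2^{-L/4}/4$ with probability at most $\exp(-2^{6L})$.
The quantity $P_x^K[\theta=c]$ is an average, over $K$-tuples of tables, of numbers in $[0,1]$.
A tuple of distinct tables contributes at most $\nu_x^K[\theta=c]$ in expectation, and the remaining tuples form at most a $K^2/M$ fraction.
Changing one table changes the average by at most $K/M$.
By McDiarmid's inequality, \eqref{eqn:dominate} fails with probability at most $\exp(-2^{6L})$.
Since $\ln(L|X|)\le2^L$, some choice of tables avoids all of these failures.
For that choice, averaging \eqref{eqn:root} over the tables and $\tau$ gives \eqref{eqn:overlap}.
\end{proof}

\section{Gaussian Smoothing}\label{sec:gaussian}
We can now state our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
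Let $g$ be a base model of size $S$ on $\R^d$, let $\sigma>0$ and $0<\epsilon\le1\le R$, and let $\Lambda=\log_2(Sd(2+1/\sigma))$.
Then there is a Lipschitz network $h$ of size at most $\exp((2R\Lambda/\epsilon)^C)$ such that
\[
\bigl|h(x)-\sigma\,\clip_R\bigl(\Phi^{-1}(p_\sigma(x))\bigr)\bigr|\le\epsilon\sigma\qquad\text{for all }x\in[0,1]^d.
\]
\end{theorem}

If $h$ is a Lipschitz network, then so is $x\mapsto\sigma h(x/\sigma)$, as only the biases change.
We may therefore take $\sigma=1$ and work on $[0,B]^d$, where $B$ is the reciprocal of the original $\sigma$.
We may also assume that $g$ is not constant almost everywhere and, by adding unused coordinates, that $d\ge2$ is a power of two.
Our target is $f=\clip_R(\Phi^{-1}(p_1))$.
Let $k=\lceil C_0R/\epsilon\rceil$ for a large absolute constant $C_0$, and set
\[
\gamma=k^{-3},\qquad t=k^{-9},\qquad\Gamma=k^6,\qquad K=\Gamma/t=k^{15},\qquad L=(k\lceil\Lambda\rceil)^{30}.
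\]
These values satisfy \eqref{eqn:params}.
Let $\mathcal V=\gamma\mathbb Z\cap[-k,k]$, and let $\tilde f(x)$ be a point of $\mathcal V$ nearest to $f(x)$.

The plan is as follows.
The mean of $K$ samples from $\mathcal N(x,\Gamma I)$ has the small variance $t$, so it determines $f(x)$ up to a small error with Gaussian tails.
If $f(x)$ and $f(y)$ are far apart, then $K$-tuples drawn at $x$ and at $y$ can hardly overlap, and $Z^K$ must be small.
Theorem~\ref{thm:list} then forces $\|x-y\|$ to be large.

\subsection{Estimating the Probit}
\begin{lemma}\label{lem:estimator}
There is a function $\theta:(\G^d)^K\to\mathcal V$, computed by a program of length at most $2^{5L}$, such that for all $x\in X$ and $c\in\mathcal V$,
\[
\nu_x^K[\theta=c]\le\exp\Bigl(-\frac{(c-\tilde f(x))^2-12k^{-2}}{2t}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\varsigma=\sqrt{1-t}$ and $F=\varsigma\Phi^{-1}(p_\varsigma)$, which is 1-Lipschitz by Lemma~\ref{lem:known}.
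Let $Y\sim\mathcal N(x,tI)$, and let $\med(x)$ be the median of $F(Y)$.
We first show that
\begin{equation}\label{eqn:median}
|\clip_R(\med(x))-f(x)|\le\gamma.
\end{equation}
By Lemma~\ref{lem:known}, $F(Y)$ is stochastically dominated by $\med(x)+\sqrt t\max(N,0)$, where $N$ is standard normal.
This is at most $\med(x)+\gamma/2+\sqrt tN$, except with probability $\Phi(-\gamma/(2\sqrt t))\le e^{-k^3/8}$.
Since $\E\,\Phi((b+\sqrt tN)/\varsigma)=\Phi(b)$ for every $b$, we have
\[
p_1(x)=\E\,\Phi(F(Y)/\varsigma)\le\Phi(\med(x)+\gamma/2)+e^{-k^3/8}.
\]
For $|a|\le R$, we also have $\Phi(a)-\Phi(a-\gamma/2)\ge e^{-O(k^2)}>e^{-k^3/8}$.
Hence $\Phi^{-1}(p_1(x))\ge a$ implies $\med(x)\ge a-\gamma$.
By symmetry, $\Phi^{-1}(p_1(x))\le a$ implies $\med(x)\le a+\gamma$.
Together these prove \eqref{eqn:median}.

The program computes the mean $\bar z$ of its $K$ inputs and averages $g(\bar z+\varsigma G_j)$ over $2^{3L}$ fixed vectors $G_j$.
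There are at most $(K|\G|)^d$ possible values of $\bar z$.
By Hoeffding's inequality and a union bound, we can fix the $G_j$ so that the average is always within $2^{-L}$ of $p_\varsigma(\bar z)$.
The last gate applies $\clip_R(\varsigma\Phi^{-1}(\cdot))$ and rounds to the nearest point of $\mathcal V$.
Every partial sum has fewer than $q$ possible values and so fits on one wire.
Each input bit of a copy of $g$ is a function of one coordinate sum.
The length of the program is therefore at most $2Kd+2^{3L}(S+1)+1\le2^{5L}$.

Under $\nu_x^K$, the inputs are rounded Gaussian samples, restricted to the event that they all lie in $\G^d$.
The mean of the unrounded samples is distributed as $Y$, and it is within $\sqrt d\,2^{-L}$ of $\bar z$.
The map $\clip_R(\varsigma\Phi^{-1}(\cdot))$ has Lipschitz constant $e^{O(k^2)}$ on $[0,1]$, so $|\theta-\clip_R(F(Y))|\le\gamma$.
With \eqref{eqn:median}, this gives $|\theta-\tilde f(x)|\le3\gamma+|F(Y)-\med(x)|$.
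Let $u=|c-\tilde f(x)|\le2k$.
By Lemma~\ref{lem:known} and the bound $2\Phi(-b)\le e^{-b^2/2}$ for $b\ge0$,
\[
\nu_x^K[\theta=c]\le\exp\bigl(-\max(u-3\gamma,0)^2/(2t)\bigr).
\]
The lemma follows from $\max(u-3\gamma,0)^2\ge u^2-6\gamma u\ge u^2-12k^{-2}$.
\end{proof}

\subsection{Factoring the Slack}
To pass from a bound on $Z^K$ to a bound on $Z$, we must take a $K$-th root of a factored inequality.
Bernstein polynomials allow this at a small additive cost.

\begin{lemma}\label{lem:root}
Suppose that $0\preceq_NZ\preceq_N1$ and $Z^K\preceq_N\zeta^K$ on a rectangle, where $\zeta>0$.
Then, for every integer $J\ge K$, we have $Z\preceq\zeta+K/J$ on that rectangle with rank $(J+1)N^J+N$.
\end{lemma}

\begin{proof}
The kernels $b_j=\binom JjZ^j(1-Z)^{J-j}$ satisfy $b_j\succeq_{N^J}0$, and
\[
\sum_{j=0}^Jb_j=1,\qquad\sum_{j=0}^J\frac jJ\,b_j=Z,\qquad\sum_{j=0}^J\frac{\binom jK}{\binom JK}\,b_j=Z^K.
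\]
The convex function $u\mapsto\max(u,0)^K$ lies above its tangent at $\zeta$, so
\[
\frac{\binom jK}{\binom JK}\ge\max\Bigl(\frac{j-K}J,0\Bigr)^K\ge\zeta^K+K\zeta^{K-1}\Bigl(\frac{j-K}J-\zeta\Bigr).
\]
Multiplying by $b_j$ and summing gives $\zeta^K+K\zeta^{K-1}(Z-K/J-\zeta)\preceq Z^K$.
We chain this with $Z^K\preceq\zeta^K$ and divide by $K\zeta^{K-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:list} to the function $\theta$ from Lemma~\ref{lem:estimator}, which has at most $|\mathcal V|\le3k^4$ values.
For a tuple of slots $\mathbf s=(s_1,\dots,s_K)$, define
\[
w_{\mathbf s}=\textstyle\prod_iw_{s_i},\qquad Q_{\mathbf s}=\prod_i\Eq_{z_{s_i}},\qquad\theta_{\mathbf s}=\theta(z_{s_1},\dots,z_{s_K}).
\]
Then $Z^K=\sum_{\mathbf s}\sqrt{w_{\mathbf s}(x)w_{\mathbf s}(y)}\,Q_{\mathbf s}$.
Theorem~\ref{thm:program} gives
\[
Q_{\mathbf s}=Q_{\mathbf s}(1-\delta_{\theta_{\mathbf s}})+Q_{\mathbf s}\delta_{\theta_{\mathbf s}}\preceq1-\delta_{\theta_{\mathbf s}}+2^{6L}/q.
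\]
There are at most $2^{L^3}$ tuples, and $q=2^{L^4}$.
Writing $w_{\mathbf s,c}=w_{\mathbf s}\one[\theta_{\mathbf s}=c]$, we conclude that
\begin{equation}\label{eqn:power}
Z^K\preceq\sum_{c\in\mathcal V}\sum_{\mathbf s}\sqrt{w_{\mathbf s,c}(x)\,w_{\mathbf s,c}(y)}+2^{-L}.
\end{equation}

Fix $a,b\in\mathcal V$, and restrict to the rectangle on which $\tilde f(x)=a$ and $\tilde f(y)=b$.
Since $2^{-L}\le e^{-2k^2/t}$, Lemma~\ref{lem:estimator} and \eqref{eqn:dominate} give
\[
\sum_{\mathbf s}w_{\mathbf s,c}(x)=P_x^K[\theta=c]\le A_c(a),\qquad\text{where }A_c(a)=2\exp\Bigl(-\frac{(c-a)^2-12k^{-2}}{2t}\Bigr).
\]
The same bound holds for $y$ with $A_c(b)$.
Let $r_c=\sqrt{A_c(b)/A_c(a)}$.
A lookup on $w_{\mathbf s,c}$, which has at most $(2^{3L}+1)^K$ values, gives
\[
\sqrt{w_{\mathbf s,c}(x)\,w_{\mathbf s,c}(y)}\preceq\tfrac12r_c\,w_{\mathbf s,c}(x)+\tfrac12r_c^{-1}w_{\mathbf s,c}(y).
\]
After summing over $\mathbf s$, each term on the right depends on only one of $x$ and $y$, so its pointwise upper bound holds with rank one.
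Because $(c-a)^2+(c-b)^2\ge(a-b)^2/2$, inequality \eqref{eqn:power} becomes
\[
Z^K\preceq\sum_{c}\sqrt{A_c(a)A_c(b)}+2^{-L}
\le7k^4\exp\Bigl(-\frac{(a-b)^2-48k^{-2}}{8t}\Bigr)
\le\exp\Bigl(-\frac{(a-b)^2-49k^{-2}}{8t}\Bigr).
\]
Since $Kt=\Gamma$, the last expression is $e^{-Ku}$ with $u=((a-b)^2-49k^{-2})/(8\Gamma)$.
Lemma~\ref{lem:root} with $J=k^{23}\le L$ now gives $1-Z\succeq1-e^{-u}-K/J$.
We have $|8\Gamma u|\le4k^2$, so $1-e^{-u}\ge u-u^2$ and $8\Gamma u^2\le2k^{-2}$.
Also, $8\Gamma K/J=8k^{-2}$.
Therefore,
\[
(a-b)^2-59k^{-2}\preceq8\Gamma(1-Z).
\]

We combine the $|\mathcal V|^2$ rectangles and apply \eqref{eqn:overlap}.
With $\beta=1+L^{-1/2}$, this yields
\[
(\tilde f(x)-\tilde f(y))^2\preceq\beta\|x-y\|^2+60k^{-2}\qquad\text{on }X\times X.
\]
Hence Theorem~\ref{thm:slack} applies to $\tilde f/\sqrt\beta$ with $\eta=8/k$, and it gives a Lipschitz network $h$ of size $2^{\mathrm{poly}(L)}$.
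Every point of $[0,B]^d$ is within $\sqrt d\,2^{-L}$ of $X$, and both $h$ and $f$ are 1-Lipschitz.
On all of $[0,B]^d$, we thus have
\[
|h-f|\le8/k+k(1-\beta^{-1/2})+\gamma+2\sqrt d\,2^{-L}\le9/k\le\epsilon.\qedhere
\]
\end{proof}

\section{Deterministic Certificates}\label{sec:consequences}
We now compare the compiled network with the certification procedure of \citet{cohen}.
That procedure selects a class, uses $n$ samples to compute a Clopper--Pearson lower confidence bound $\underline p$ on its probability, and returns the radius $\sigma\Phi^{-1}(\underline p)$ if $\underline p>1/2$.
We assume that the confidence level is at least $1/2$, and we call a run \emph{valid} if $\underline p$ is in fact a lower bound.
A classifier whose class scores are all 1-Lipschitz certifies a radius equal to half the gap between its two largest scores.

\begin{corollary}[Robustness]\label{cor:robust}
Consider a classifier in which the indicator of each class is a base model of size $S$.
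For all $n\ge2$ and $0<\epsilon\le1$, there are Lipschitz networks $h_c$, one for each class and each of size $\exp(\mathrm{poly}(\Lambda,\log n,1/\epsilon))$, with the following property.
If a valid run with $n$ samples certifies a class at $x\in[0,1]^d$ with radius $r>\epsilon\sigma$, then the scores $h_c(x)$ certify the same class with radius at least $r-\epsilon\sigma$.
\end{corollary}

\begin{proof}
The confidence bound is at most $2^{-1/n}\le1-1/(2n)$, so $r\le\sigma R$ for $R=\sqrt{2\ln n}$.
Apply Theorem~\ref{thm:main} to each class with this $R$.
The certified class has probability at least $\underline p$, so its score is at least $r-\epsilon\sigma$.
Every other class has probability at most $1-\underline p$, so its score is at most $-r+\epsilon\sigma$.
\end{proof}

Smoothing also gives uniform guarantees.
\citet{yeom} show that Gaussian noise with variance $(2\pi w_i)^{-1}$ in coordinate $i$ makes any binary classifier individually fair under the metric $D(x,y)=(\sum_iw_i(x_i-y_i)^2)^{1/2}$, meaning that the smoothed probability $p$ satisfies $|p(x)-p(y)|\le D(x,y)$.
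Their sampled implementation satisfies this inequality approximately and with high probability, whereas a compiled model satisfies it exactly.

\begin{corollary}[Individual fairness]
Let $w_1,\dots,w_d>0$, let $A=\mathrm{diag}(\sqrt{2\pi w_i})$, and let $p(x)=\E\,g(x+A^{-1}G)$ for a base model $g$ of size $S$.
For every $0<\epsilon\le1$, there is a Lipschitz network $h$ of size $\exp(\mathrm{poly}(\log(Sd(2+\max_iw_i)),1/\epsilon))$ such that $\Phi(h(Ax))$ is individually fair under $D$ on all of $\R^d$ and is within $\epsilon$ of $p(x)$ on $[0,1]^d$.
\end{corollary}

\begin{proof}
Fairness holds for every Lipschitz network $h$, because $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz.
Apply Theorem~\ref{thm:main}, in its rescaled form with unit noise and $B=\|A\|$, to the base model $g(A^{-1}\cdot)$ with $R=1+\sqrt{2\ln(1/\epsilon)}$.
The error is at most $\epsilon/\sqrt{2\pi}+\Phi(-R)\le\epsilon$.
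\end{proof}

When $S$, $n$, and $1/\sigma$ are polynomial in $d$ and $1/\epsilon$ is polylogarithmic, the networks in Corollary~\ref{cor:robust} have size $\exp(\mathrm{polylog}\,d)$.
This rules out an exponential advantage in model size for smoothing over Lipschitz networks.
The result concerns what the networks can represent: our exponents are far too large for practical use, and we do not show that training finds these networks.
We also do not know whether polynomial size suffices.

\end{document}
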